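# Logarithmic Stability Thresholds for Distributed Prediction-Correction ADMM with Taylor Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the global convergence condition for the dual-regularized prediction-correction ADMM of Bastianello, Simonetto and Carli can be relaxed. The algorithm alternates $N_{\rm P}$ steps on a Taylor model with $N_{\rm C}$ steps on the observed cost. Its known guarantee needs $N_{\rm C}$ of order $\sqrt{\bar\kappa}\log\bar\kappa$, where $\bar\kappa$ is the condition number of the regularized dual. For local costs with a fixed condition number $\kappa>1$ and the rate-optimal penalty, we prove that the worst-case threshold is $\max\{\frac12\sqrt{\bar\kappa}\Lambda,\sqrt{\bar\kappa}\Lambda-N_{\rm P}\}+O(\sqrt{\bar\kappa})$, with $\Lambda=\log\log(3+\min\{N_{\rm P},\bar\kappa\})$. We also prove that the largest $\kappa$ for which the algorithm tracks on all networks, with all parameters, is $1+\Theta(1/\log N_{\rm P})$ as $N_{\rm P}\to\infty$, whatever the value of $N_{\rm C}$. The lower bounds use large layered networks with scalar costs, on which the iterates diverge from a suitable initial condition.

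## I. Introduction

We consider a network of $N$ nodes that has to follow the solution of
$$\min_{\bar x\in\mathbb R^n}\ \sum_{i=1}^N f_i(\bar x;t). \tag{1}$$
Node $i$ alone knows $f_i$, which is $\mu$-strongly convex and $L$-smooth, and is sampled at the times $t_k=kT_{\rm s}$.

Bastianello, Simonetto and Carli [1] add a regularization $\epsilon$ to the dual of (1) and apply Peaceman–Rachford splitting. At each sample the nodes take $N_{\rm P}$ prediction steps on a Taylor model of the next cost, and then $N_{\rm C}$ correction steps on the cost itself. The model is centered at the current iterate, so errors feed back into it. To control this feedback, [1, Corollary 1] imposes a condition on the two horizons. With the rate-optimal penalty, and up to $O(\sqrt{\bar\kappa})$, it reads
$$N_{\rm C}\ \ge\ \max\Big\{\tfrac34\sqrt{\bar\kappa}\log\bar\kappa,\ \sqrt{\bar\kappa}\log\bar\kappa-N_{\rm P}\Big\}, \tag{2}$$
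where $\bar\kappa=1+d_{\rm M}/(\mu\epsilon)$ and $d_{\rm M}$ is the maximum degree. The condition is demanding for small $\epsilon$, even when $\kappa=L/\mu$ is close to one.

Sufficient conditions of the same form appear for other solvers in [2]–[5]. They are obtained by multiplying contraction factors by worst-case bounds on the model error, which costs powers of a condition number. Weaker conditions are known under bounds on third derivatives, but they are local [4, Theorem 2]. Extrapolation-based predictions [5] avoid the feedback and are not considered here. The contraction factor of the splitting is known to be tight for static problems [6], but this does not decide whether (2) is needed.

We show that the true price of the feedback is logarithmic rather than polynomial, and that it cannot be avoided. The contributions are the following.

- For fixed $\kappa>1$ and the rate-optimal penalty, we find the number of corrections beyond which the algorithm always tracks, up to $O(\sqrt{\bar\kappa})$ (Theorem 2). For $N_{\rm P}\ge\sqrt{\bar\kappa}$ it is
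$$\max\Big\{\tfrac12\sqrt{\bar\kappa}\log\log\bar\kappa,\ \sqrt{\bar\kappa}\log\log\bar\kappa-N_{\rm P}\Big\}.$$
The matching examples have time-invariant scalar costs.

- We give convergence conditions that do not involve the network, $\epsilon$, the penalty or $N_{\rm C}$. We show that, for large $N_{\rm P}$, such a guarantee holds exactly up to $\kappa=1+\Theta(1/\log N_{\rm P})$ (Theorem 1). Above this threshold, no fixed number of corrections prevents divergence on all networks.

The proofs adapt classical tools. Our Lyapunov function is a discrete, nonlinear version of the Hölder-type seminorms of semigroup theory [7], and its logarithmic estimate is a borderline embedding in the spirit of [8]. The examples read the algorithm as wave scattering, a viewpoint used for optimization in [9]. They combine the synthesis of layered media by Schur's algorithm [10], [11] with Fejér's bounded polynomials whose partial sums grow logarithmically [12].

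**Notation.** The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple, undirected and connected, and $d_i$ is the degree of node $i$. The Euclidean norm is $\|\cdot\|$, and $\log$ is the natural logarithm. We abbreviate $P=N_{\rm P}\ge1$, $C=N_{\rm C}\ge1$, $\theta=\kappa-1$ and $s=\sqrt{\bar\kappa}$.

## II. The Prediction-Correction ADMM

### A. Problem and algorithm

**Assumption 1.** Each $f_i$ is twice continuously differentiable, with $\mu I\preceq\nabla_{xx}f_i\preceq LI$ and $\|\nabla_{tx}f_i\|\le C_0$ everywhere.

Let $f_k(x)=\sum_i f_i(x_i;t_k)$ and $\Delta=\sqrt N C_0T_{\rm s}/\mu$. Node $i$ holds a variable $z_{ij}$ for each neighbor $j$. Define $(Ax)_{ij}=x_i$ and $(\Pi z)_{ij}=z_{ji}$. Fix $\epsilon,\rho>0$ and put $\delta=1/(1+\epsilon\rho)$. For a separable cost $g$ with Hessian between $\mu I$ and $LI$, one ADMM step is
$$\begin{aligned}X_g(z)&=\arg\min_x\Big\{g(x)+\tfrac{\rho\delta}{2}\|Ax-z/\rho\|^2\Big\},\\ w&=\delta\big(z-\rho AX_g(z)\big),\qquad T_gz=\Pi(z-2w).\end{aligned}$$
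This is the operator derived in [1, Appendix D]. (The local update in the main text of [1] has $2\delta-1$ in place of $1-2\delta$, which we take to be a misprint.) With $x=X_g(z)$, the step is characterized by
$$\nabla g(x)=A^\top w,\qquad z=(1+\epsilon\rho)w+\rho Ax. \tag{3}$$

By [1], [6], $T_g$ is a contraction with factor
$$\lambda=\max\Big\{\frac{|1-\rho\epsilon|}{1+\rho\epsilon},\ \frac{|1-\rho\epsilon\bar\kappa|}{1+\rho\epsilon\bar\kappa}\Big\}.$$
The *tuned* penalty $\rho=1/(\epsilon s)$ minimizes this factor and gives $\lambda=(s-1)/(s+1)$.

Let $z_g^*$ be the fixed point of $T_g$, and let $x_g^*=X_g(z_g^*)$. By (3), $x_g^*$ minimizes $g(x)+\frac1{4\epsilon}\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|^2$. Strong convexity then gives
$$\|x_g^*-x_{g'}^*\|\le\|\nabla g(x_g^*)-\nabla g'(x_g^*)\|/\mu. \tag{4}$$

Algorithm 1 of [1] is the recursion
$$x_k=X_{f_k}(z_k),\qquad z_{k+1}=T_{f_{k+1}}^{\,C}\,T_{\hat f_{k+1}}^{\,P}z_k,$$
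where
$$\nabla\hat f_{k+1}(x)=\nabla f_k(x_k)+\nabla^2f_k(x_k)(x-x_k)+T_{\rm s}\nabla_{tx}f(x_k;t_k).$$
Assumption 1 implies $\|\nabla f_{k+1}-\nabla f_k\|\le\mu\Delta$ and
$$\begin{aligned}\|\nabla\hat f_{k+1}(x)-\nabla f_k(x)\|&\le\mu(\theta\|x-x_k\|+\Delta),\\ \|\nabla\hat f_{k+1}(x)-\nabla f_{k+1}(x)\|&\le\mu(\theta\|x-x_k\|+2\Delta).\end{aligned} \tag{5}$$

As in [1, Corollary 1], we measure the error from the regularized solution $x_k^*=x^*_{f_k}$. The algorithm *tracks* if $\limsup_k\|x_k-x_k^*\|\le c\Delta$ for every $z_0$ and every problem satisfying Assumption 1, where $c$ depends only on $\mu$, $L$, the network and the parameters. A run *diverges* if $\limsup_k\|x_k-x_k^*\|^{1/k}>1$.

### B. An energy inequality

We use the scaled norm $|z|=\|z\|/\sqrt{4\rho\mu}$.

**Lemma 1.** Let $(x,w)$ and $(x',w')$ be computed from $(g,z)$ and $(g',z')$, respectively. Suppose that $\|\nabla g(x)-\nabla g'(x)\|\le\mu r$, and put $e=\|x-x'\|$. Then
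$$|T_gz-T_{g'}z'|^2+\tfrac\epsilon\mu\|w-w'\|^2+e^2-re\le|z-z'|^2.$$

*Proof.* By (3), and since $\Pi$ is orthogonal,
$$\|T_gz-T_{g'}z'\|^2=\|z-z'\|^2-4\epsilon\rho\|w-w'\|^2-4\rho\langle\nabla g(x)-\nabla g'(x'),x-x'\rangle.$$
The inner product is at least $\mu(e^2-re)$. ∎

In particular, $e\le r$ if $z=z'$, and in all cases
$$|T_gz-T_{g'}z'|^2\le|z-z'|^2+r^2/4. \tag{6}$$
For a single cost, summation along two orbits gives
$$\sum_{\ell\ge0}\|X_g(T_g^\ell z)-X_g(T_g^\ell z')\|^2\le|z-z'|^2. \tag{7}$$

## III. Stability Thresholds

### A. Convergence analysis

The idea is to compare a trajectory with its own time shifts. The next lemma turns such comparisons into pointwise bounds, at a logarithmic cost.

**Lemma 2.** For a sequence $(x^\ell)$, let $\bar x^\ell_\tau$ be the mean of $x^\ell,\dots,x^{\ell+\tau-1}$. For an integer $J\ge1$, put
$$E_j^2=2^{-j}\sum_{0\le\ell<2^{J+1}}\|x^{\ell+2^j}-x^\ell\|^2.$$
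Then, for $0\le p<2^J$,
$$\|x^p-\bar x^p_{2^J}\|\le\tfrac12\sum_{j<J}E_j,\qquad\|x^p-x^0\|\le2\sum_{j<J}E_j.$$

*Proof.* By Cauchy–Schwarz, $\|\bar x_\tau^{\ell+2^j}-\bar x_\tau^\ell\|\le E_j$ whenever $2^j\le\tau\le2^J$ and $0\le\ell<2^J$. Since $\bar x_{2\tau}^p-\bar x_\tau^p=\frac12(\bar x_\tau^{p+\tau}-\bar x_\tau^p)$, summing over dyadic $\tau$ gives the first bound. The binary expansion of $p$ gives $\|\bar x^p_{2^J}-\bar x^0_{2^J}\|\le\sum_{j<J}E_j$, and the second bound follows. ∎

For $M\in\mathbb N\cup\{\infty\}$, define
$$V_g^M(z)=\sup_{1\le\tau\le M}\frac{|T_g^\tau z-z|}{\sqrt\tau},\qquad V_g=V_g^\infty.$$
We also set
$$H_\lambda=3+\log_2\frac1{1-\lambda},\qquad H_P=2\lceil\log_2(2P)\rceil.$$

**Lemma 3.** Let $x^\ell=X_g(T_g^\ell z)$.

(a) $V_g^M(T_gz)\le\lambda V_g^M(z)$.

(b) $\|x^0-x_g^*\|\le H_\lambda V_g(z)$, and $\|x^\ell-x^0\|\le H_PV_g^{2P}(z)$ for $\ell<2P$.

(c) Suppose that $\|\nabla g(x^\ell)-\nabla g'(x^\ell)\|\le\mu r$ for $\ell<M$. Then $|T_{g'}^\tau z-T_g^\tau z|\le\sqrt\tau\,r/2$ for $\tau\le M$, and hence $V_{g'}^M(z)\le V_g^M(z)+r/2$.

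*Proof.* Part (a) is the contraction property, and (c) follows by iterating (6).

For (b), inequality (7) with $z'=T_g^{2^j}z$ gives $E_j\le V_g^{2^j}(z)$. The second claim then follows from Lemma 2. For the first, take $J=\lceil\log_2\frac1{1-\lambda}\rceil$ and $\tau=2^J$, so that $\lambda^\tau\le1/2$. By (7),
$$\|\bar x_\tau^0-x_g^*\|\le\frac{|z-z_g^*|}{\sqrt\tau}\le\frac{|T_g^\tau z-z|}{(1-\lambda^\tau)\sqrt\tau}\le2V_g(z).$$
Lemma 2 adds at most $JV_g(z)/2$. ∎

Thus $V$ contracts as fast as the state does, and a change of cost inflates it only by a logarithmic factor. The cost changes twice per sample.

**Proposition 1 (Contraction over one sample).** Let Assumption 1 hold, and let $(H,Q)$ be either of the pairs
$$\big(H_\lambda,\ \lambda^P(1+\theta H_\lambda)^2+\theta\kappa H_\lambda\big),\qquad\big(H_P,\ (1+\theta H_P)^2\big).$$
If $\lambda^CQ<1$, then the algorithm tracks, with
$$\limsup_{k\to\infty}\|x_k-x_k^*\|\le\frac{2H_\lambda(1+\theta H)\lambda^C}{1-\lambda^CQ}\,\Delta.$$

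*Proof.* See Appendix A. ∎

For costs close to quadratic, the energy that the algorithm dissipates pays for the model error, and no margin in $\lambda$ is needed.

**Proposition 2 (Conditions independent of the network).** Let Assumption 1 hold, and suppose that
$$(P-1)\theta^2\le4\qquad\text{or}\qquad\theta\lceil\log_2(P+1)\rceil\le1/36.$$
Then the algorithm tracks on every network, for all $\epsilon,\rho>0$ and all $C\ge1$.

*Proof.* See Appendix B. ∎

### B. Divergence

Switching between the model and the cost creates a jump in the messages of a node. A network can return this jump after a prescribed delay, focused into a peak of logarithmic height. If the peak arrives at a sampling time, the next model is centered on it. This can happen with one focusing per sample, or with two, the first one at the end of the prediction phase.

**Proposition 3 (Divergent examples).** Let $\kappa>1$ and $s\in[2,\infty]$. Put $\lambda=(s-1)/(s+1)$, with $\lambda=1$ if $s=\infty$. Let $K$ be an even integer that is a multiple of $P+C$, and set
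$$B=K-P,\qquad m=\lfloor\min\{P,s\}/8\rfloor,\qquad c_0=5000.$$
Suppose that $m\ge1$, and that $Y=(1-1/\kappa)\log m$ satisfies one of the following:

(a) $B\ge8m$, $|B-P|\ge8m$ and $\lambda^BY\ge c_0$;

(b) $B\ge P+8m$ and $\lambda^KY^2\ge c_0^2$.

Then, for every $C_0>0$, there are a network, a value of $\epsilon$, scalar $C^\infty$ costs satisfying Assumption 1, and an initial condition for which the algorithm with tuned penalty diverges. All local costs are minimized at $0$ at all times.

If $s<\infty$, the example has $\bar\kappa=s^2$. If $s=\infty$, then $\epsilon$ can be taken arbitrarily small. If $K=P+C$, the costs are time-invariant.

*Proof.* See Appendices C–E. ∎

The regularization error vanishes in these examples, so they also diverge from the solution of (1).

### C. Matching bounds

Let $\kappa^*(N_{\rm P},N_{\rm C})$ be the supremum of the values of $\kappa$ for which the algorithm tracks on every network and for all $\epsilon,\rho>0$.

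**Theorem 1 (Threshold on the costs).** As $N_{\rm P}\to\infty$, uniformly in $N_{\rm C}\ge1$,
$$\kappa^*(N_{\rm P},N_{\rm C})=1+\Theta(1/\log N_{\rm P}).$$
Specifically, if $N_{\rm P}\ge8$ and $(1-1/\kappa)\log\lfloor N_{\rm P}/8\rfloor\ge c_0$, then for every $N_{\rm C}$ there is a divergent example with tuned penalty and arbitrarily small $\epsilon$. It can be chosen time-invariant if $N_{\rm C}\ge2N_{\rm P}$ and $N_{\rm P}+N_{\rm C}$ is even.

*Proof.* Proposition 2 bounds $\kappa^*$ from below. For the examples, apply Proposition 3(a) with $s=\infty$. Take $K=4(P+C)$ in general, and $K=P+C$ in the last case. In both cases $B-P\ge P\ge8m$. ∎

Now use the tuned penalty, and fix $\kappa$, $\bar\kappa$ and $N_{\rm P}$. Let $N_{\rm C}^*$ be the least positive integer such that the algorithm tracks for every $N_{\rm C}\ge N_{\rm C}^*$, on all networks and for all $\epsilon$ with $1+d_{\rm M}/(\mu\epsilon)=\bar\kappa$.

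**Theorem 2 (Threshold on the corrections).** For each $\kappa>1$ there is a constant $c_\kappa$ such that, for all $\bar\kappa\ge4$ and $N_{\rm P}\ge1$,
$$\Big|N_{\rm C}^*-\max\Big\{\tfrac12\sqrt{\bar\kappa}\,\Lambda,\ \sqrt{\bar\kappa}\,\Lambda-N_{\rm P}\Big\}\Big|\le c_\kappa\sqrt{\bar\kappa},$$
where $\Lambda=\log\log(3+\min\{N_{\rm P},\bar\kappa\})$. The lower bound holds already for time-invariant scalar costs.

*Proof.* Put $G=\exp\Lambda$, $n_1=s\Lambda/2$, $n_2=s\Lambda-P$ and $n_*=\max\{n_1,n_2\}$. For $s\ge2$ we have
$$2/s\le\log(1/\lambda)\le2/s+1/s^3,\qquad\lambda^s\ge1/9.$$

*Upper bound.* Use the second pair of Proposition 1 if $P\le s$, and the first pair otherwise. In both cases $H=O(G)$ and $Q=O_\kappa(G+\lambda^PG^2)$. Hence
$$\lambda^CQ=O_\kappa\big(\exp(2(n_1-C)/s)+\exp(2(n_2-C)/s)\big).$$
This is less than one when $C\ge n_*+c_\kappa s$ and $c_\kappa$ is large enough.

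*Lower bound.* Let $b\ge1$ be a large constant depending only on $\kappa$. We may assume that $n_*\ge(2b+4)s$, since otherwise there is nothing to prove. Then $\Lambda\ge2b+4$, which implies $\log m\ge G/3$. Moreover $8m\le s$, and $\lambda^j\ge\frac12\exp(-2j/s)$ for $j\le s\Lambda$. We always choose $C$ so that $K=P+C$ is even. Any interval of length $s$ contains such a $C$.

If $n_2\ge P+(b+2)s$, then $n_*=n_2$. Take $C\in[n_2-(b+1)s,\,n_2-bs]$. Then $C\ge P+s$ and
$$\lambda^KY^2\ge(1-1/\kappa)^2\exp(2b)/18,$$
so Proposition 3(b) applies.

Otherwise $n'=\min\{P,n_1\}$ satisfies $n'\ge n_*-(b+2)s$. Take $C\in[n'-(b+1)s,\,n'-bs]$. Then $s\le C\le P-s$ and
$$\lambda^CY\ge(1-1/\kappa)\exp(2b)/6,$$
so Proposition 3(a) applies.

In both cases, some horizon $C\ge n_*-(2b+3)s$ admits a divergent time-invariant example. ∎

### D. Trade-offs

Each step costs one communication round. For $\sqrt{\bar\kappa}\le N_{\rm P}\le\frac12\sqrt{\bar\kappa}\Lambda$, Theorem 2 shows that, to leading order, each extra prediction round saves one correction round. Beyond that range it saves nothing. A longer prediction can also do harm: by Proposition 2, every divergent example above is tracked when $N_{\rm P}=1$.

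The experiment in [1] has $\kappa=5/4$, $\epsilon=10^{-3}$, $\rho=1.06\times10^4$ and $N_{\rm P}=N_{\rm C}=5$. These values violate the condition of [1, Corollary 1]. Proposition 2 covers them, and covers every $N_{\rm P}\le65$ with any other choice of parameters.

## IV. Conclusions

For fixed $\kappa>1$ and the tuned penalty, the factor $\log\bar\kappa$ in the condition of [1] can be replaced by $\log\log\bar\kappa$, and for long predictions by nothing smaller. Without a restriction on the network or the regularization, the admissible deviation of $\kappa$ from one is of order $1/\log N_{\rm P}$.

The lower bounds are asymptotic worst-case statements. They use large networks, a chosen initial condition and an unoptimized constant $c_0$, so they do not predict failures at short horizons. We do not claim that every horizon below $N_{\rm C}^*$ fails. We also leave open the sharp dependence on $\kappa$ when it grows with $\bar\kappa$; condition (2) does not involve $\kappa$ and may be better in that regime.

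## Appendix

### A. Proof of Proposition 1

Write $V=V_{f_k}(z_k)$, $\hat f=\hat f_{k+1}$ and $\hat z=T_{\hat f}^Pz_k$. Let $x^\ell$ and $\hat x^\ell$ be the primal orbits of $z_k$ under $f_k$ and $\hat f$, so that $x^0=x_k$. We show that
$$V_{f_{k+1}}(\hat z)\le QV+2(1+\theta H)\Delta. \tag{8}$$
By Lemma 3(a), the corrections multiply this bound by $\lambda^C$. Iterating over $k$ and using Lemma 3(b) then proves the proposition.

*First pair.* Lemma 3(a,b) gives $\|x^\ell-x_k\|\le2HV$ for all $\ell$. By (5) and Lemma 3(c),
$$\hat V:=V_{\hat f}(z_k)\le(1+\theta H)V+\Delta/2.$$
By (4) and (5), $\|x^*_{\hat f}-x_k^*\|\le\theta HV+\Delta$. Hence, for $\ell\ge P$,
$$\|\hat x^\ell-x_k\|\le H\lambda^P\hat V+\kappa HV+\Delta.$$
A second use of (5) and Lemma 3(c), now along the $\hat f$-orbit of $\hat z$, gives
$$V_{f_{k+1}}(\hat z)\le\lambda^P\hat V+\tfrac\theta2\big(H\lambda^P\hat V+\kappa HV+\Delta\big)+\Delta.$$
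This implies (8).

*Second pair.* Here $\|x^\ell-x_k\|\le HV$ for $\ell<2P$. With $r=\theta HV+\Delta$, Lemma 3(c) gives $\hat V:=V_{\hat f}^{2P}(z_k)\le V+r/2$. Lemma 1 gives $\|\hat x^0-x_k\|\le\Delta$, so $\|\hat x^\ell-x_k\|\le H\hat V+\Delta$ for $\ell<2P$. Therefore
$$V^P_{f_{k+1}}(\hat z)\le\hat V+\tfrac\theta2(H\hat V+\Delta)+\Delta,$$
which is at most the right side of (8).

It remains to treat shifts $\tau>P$. Put $\tilde z=T_{f_k}^Pz_k$. Lemma 3(c) gives $|\hat z-\tilde z|\le\sqrt P\,r/2$, so
$$|T_{f_k}^\tau\hat z-\hat z|\le|T_{f_k}^\tau\tilde z-\tilde z|+2|\hat z-\tilde z|\le\sqrt\tau\,(V+r).$$
Replacing $f_k$ by $f_{k+1}$ adds at most $\sqrt\tau\,\Delta/2$. This completes (8). ∎

### B. Proof of Proposition 2

*First condition.* Let $z_k^*=z^*_{f_k}$, and let $\tilde f$ be $\hat f_{k+1}$ without its $T_{\rm s}$ term. We compare the $\tilde f$-orbit of $z_k$ with the constant $f_k$-orbit of $z_k^*$.

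Since $T_{\tilde f}z_k=T_{f_k}z_k$, Lemma 1 shows that the first step lowers the squared distance by at least $\|x_k-x_k^*\|^2$. By (6), each of the other $P-1$ steps raises it by at most $\theta^2\|x_k-x_k^*\|^2/4$. Hence $|T_{\tilde f}^Pz_k-z_k^*|\le|z_k-z_k^*|$.

Restoring the $T_{\rm s}$ term moves the state by at most $\sqrt P\Delta/2$. Also, $|z^*_{k+1}-z_k^*|\le\Delta/(2(1-\lambda))$ by (6) and contraction. Thus
$$|z_{k+1}-z_{k+1}^*|\le\lambda^C\big(|z_k-z_k^*|+c\Delta\big).$$
Finally, $\|x_k-x_k^*\|\le|z_k-z_k^*|$ by (7).

*Second condition.* Put $K=P+C$ and $J=\lceil\log_2(P+1)\rceil$, so that $P<2^J\le2P$. By (3), there is $\nu\in(0,1)$, independent of the costs, such that in Lemma 1
$$(1-\nu)|z-z'|^2\le\tfrac\epsilon\mu\|w-w'\|^2+e^2/4.$$
Increase $\nu$ so that $\nu^{-K}\le2$. Since $re\le e^2/4+r^2$, we obtain
$$|T_gz-T_{g'}z'|^2+e^2/2\le\nu|z-z'|^2+r^2. \tag{9}$$

Fix $k_0\ge1$. Run the algorithm up to sample $k_0$, and use the cost $f_{k_0}$ from then on. Number all steps by $\ell\ge0$, with cost $g^\ell$, state $z^\ell$ and $x^\ell=X_{g^\ell}(z^\ell)$. For $k<k_0$, let $W_k=[kK,kK+P)$ be the $k$th prediction window. Define
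$$O_k=\max_{\ell\ge0,\ |\ell-kK|\le P}\|x^\ell-x^{kK}\|,\qquad\omega_\ell=\nu^{\max\{k_0K-\ell,0\}},\qquad\Omega=\sum_{k<k_0}\omega_{kK}O_k^2.$$

Fix $1\le\tau\le P$, and put $r_\ell=\|\nabla g^\ell(x^\ell)-\nabla g^{\ell+\tau}(x^\ell)\|/\mu$. It vanishes for $\ell\ge k_0K$. Let $\chi_{k\ell}=1$ if exactly one of $\ell$ and $\ell+\tau$ lies in $W_k$, and $\chi_{k\ell}=0$ otherwise. Using (5), $\|x^{kK}-x_k\|\le\Delta$ and $\theta\le1$, we get
$$r_\ell\le\theta\sum_k\chi_{k\ell}O_k+5\Delta.$$
For each $\ell$, at most two of the $\chi_{k\ell}$ are nonzero. For each $k$, at most $2\tau$ of them are nonzero, and then $\omega_\ell\le2\omega_{kK}$. Consequently
$$\sum_\ell\omega_\ell r_\ell^2\le16\tau\theta^2\Omega+50\Delta^2/(1-\nu).$$

Apply (9) to the steps $\ell$ and $\ell+\tau$, multiply by $\omega_\ell$, and sum. Since $\nu\omega_\ell\le\omega_{\ell-1}$, the sum telescopes. It shows that both
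$$\tfrac12\sum_\ell\omega_\ell\|x^{\ell+\tau}-x^\ell\|^2\qquad\text{and}\qquad\nu\,|z^{k_0K+\tau}-z^{k_0K}|^2$$
are at most $16\tau\theta^2\Omega+Z$, where
$$Z=\nu^{k_0K}\max_{\tau'\le P}|z^{\tau'}-z^0|^2+50\Delta^2/(1-\nu).$$
The maximum in $Z$ does not depend on $k_0$.

Let $I_k=[kK-P,kK+4P)\cap\mathbb N$. Lemma 2 and Cauchy–Schwarz give
$$O_k^2\le4J\sum_{j<J}2^{-j}\sum_{\ell\in I_k}\|x^{\ell+2^j}-x^\ell\|^2.$$
Each $\ell$ lies in at most five of the sets $I_k$, and $\omega_{kK}\le2\omega_\ell$ on $I_k$. Hence
$$\Omega\le1280J^2\theta^2\,\Omega+160JZ.$$
Since $1280/36^2<1$, we obtain $\Omega\le cZ$, with $c$ independent of $k_0$. Taking $\tau=1$ then gives $|T_{f_{k_0}}z_{k_0}-z_{k_0}|^2\le c'Z$. To conclude, use
$$\|x_{k_0}-x_{k_0}^*\|\le|z_{k_0}-z_{k_0}^*|\le\frac{|T_{f_{k_0}}z_{k_0}-z_{k_0}|}{1-\lambda}$$
and let $k_0\to\infty$. ∎

### C. Layered networks

Fix rational numbers $\gamma_1,\dots,\gamma_{M-1}\in(-1,1)$, and put $\gamma_M=1$. Let $d$ be a large integer for which all $d(1\pm\gamma_j)/2$ are integers. If $s=\infty$ in Proposition 3, use $s=d$ in this subsection. Set
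$$d_0=\lfloor d/(s+1)\rfloor+1,\qquad h=\mu(s+1)d_0/d.$$
Then $h>\mu$, and $h\to\mu$ as $d\to\infty$, so we may assume that $h<L$.

The network has layers $0,\dots,M$. A node in layer $0$ has $d_0$ neighbors, all in layer $1$. A node in layer $j\ge1$ has $d(1+\gamma_j)/2$ neighbors in layer $j-1$ and $d(1-\gamma_j)/2$ in layer $j+1$. To build it, choose large layer sizes that balance the edge counts, join consecutive layers by biregular bipartite graphs, and keep one connected component.

Put $\epsilon=d/(\mu(s^2-1))$ and use the tuned penalty. Then $d_{\rm M}=d$, $\bar\kappa=s^2$, and
$$\epsilon\rho=1/s,\qquad\rho d/\mu=s-1/s,\qquad\rho d_0/h=1-1/s.$$

We first study a linear model. Nodes outside layer $0$ have cost $\mu x^2/2$. Nodes in layer $0$ use the gradient $hx$, except at the steps $kK\le\ell<kK+P$. There they use $hx^{kK}+L(x-x^{kK})$, where $x^{kK}$ is the value that the gradient $hx$ produces at step $kK$. We restrict attention to the invariant subspace on which $z_{ij}$ depends only on the layers of $i$ and $j$.

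Call $z_{ij}-2w_{ij}$ the *message* from $i$ to $j$; it is the next value of $z_{ji}$. For a cost $h_ix^2/2$, averaging (3) over the neighbors gives $\bar z=(1+\epsilon\rho+\rho d_i/h_i)\bar w$, while $z_{ij}-\bar z=(1+\epsilon\rho)(w_{ij}-\bar w)$.

*Layers $j\ge1$.* The message is $\lambda(2\bar z-z_{ij})$. Suppose that a node holds $\phi$ on its edges toward layer $j-1$, and $\psi$ on those toward layer $j+1$. Its messages in these two directions are then
$$\lambda\big(\gamma_j\phi+(1-\gamma_j)\psi\big)\qquad\text{and}\qquad\lambda\big((1+\gamma_j)\phi-\gamma_j\psi\big).$$
Let $\xi$ denote a delay of two steps. Write the transfer function from $\phi$ to the first message as $\lambda S_j(\lambda^2\xi)$. With $u=\lambda^2\xi$, we have $\psi=uS_{j+1}(u)\big((1+\gamma_j)\phi-\gamma_j\psi\big)$. Eliminating $\psi$ gives Schur's recursion
$$S_M=1,\qquad S_j(u)=\frac{\gamma_j+uS_{j+1}(u)}{1+\gamma_juS_{j+1}(u)}. \tag{10}$$

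*Layer $0$.* Let $a$ be the value held on each edge. With the gradient $hx$, we get $w=a/2$. So the message is zero, and $x=d_0a/(2h)$. With the other gradient, the message is $R(a-a')$, where $a'$ is the value held at step $kK$ and
$$R=1-\frac{2}{1+1/s+(1-1/s)h/L}.$$
We have $|R|<1$. As $d\to\infty$, $R$ tends to a limit $R_\infty$ with $|R_\infty|\ge(1-1/\kappa)/4$.

All round trips have even length and $K$ is even, so the even steps form a closed system. Put $p=\lceil P/2\rceil$ and $q=K/2$. Let $a_i$ and $Rb_i$ be the held value and the message of layer $0$ at step $2i$. Then
$$a_i=\sum_{j\ge1}\sigma_jb_{i-j},\qquad b_i=\begin{cases}a_i-a_{kq},&kq\le i<kq+p,\\0,&\text{otherwise},\end{cases} \tag{11}$$
where
$$\sigma(\xi)=\sum_{j\ge1}\sigma_j\xi^j=R\lambda\xi\,S_1(\lambda^2\xi). \tag{12}$$

### D. An unstable loop

**Lemma 4.** Under the hypotheses of Proposition 3, there is a real polynomial $\sigma$ with $\sigma(0)=0$ and
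$$\max_{|\xi|=\lambda^{-2}}|\sigma(\xi)|<(1-1/\kappa)/4 \tag{13}$$
for which (11) has a nonzero solution on $\mathbb Z$ with $a_{i+q}=\Gamma a_i$ and $\Gamma\ge2$.

*Proof.* Put $D=q-p$ and $\mathcal H_i=\sum_{j\le i}1/j$. The hypotheses give $p,D\ge4m$, $|D-p|\ge3m$ and $\mathcal H_m\ge\log m\ge c_0$. In case (b), $D\ge p+3m$. Let
$$F(\xi)=\sum_{j=1}^m\frac{\xi^j-\xi^{-j}}{j},\qquad\sigma(\xi)=-(\alpha\xi^p+\beta\xi^D)F(\xi),$$
with

- $\alpha=0$ and $\beta=4/\mathcal H_m$ in case (a);
- $\alpha=14\lambda^{p-D}/\mathcal H_m$ and $\beta=14\lambda^{D-p}/\mathcal H_m$ in case (b).

The classical bound $|\sum_{j\le m}\sin(j\varphi)/j|<2$, see [13], gives
$$|F(\mathrm e^{\mathrm i\varphi})|\le\min\{4,2m|\varphi|\}. \tag{14}$$
By the maximum principle, $|F|\le4\lambda^{-2m}\le36$ on $|\xi|=\lambda^{-2}$. The left side of (13) is therefore at most $144\lambda^{-B}/\mathcal H_m$ in case (a), and at most $1008\lambda^{-K/2}/\mathcal H_m$ in case (b). Both bounds imply (13).

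*The map between windows.* Call $[kq,kq+p)$ a window. Since $\deg\sigma\le D+m$, earlier windows contribute to $a$ only at the first $m$ positions of a window. Denote these contributions by $u_0,\dots,u_{m-1}$, and put $u_i=0$ for $i\ge m$. Define $v_i=u_0-u_i$ and $v(\xi)=\sum_{i\ge0}v_i\xi^i$.

By (11), the values of $-b$ in the window are the first $p$ coefficients of $v/(1-\sigma)$. For $1\le j\le m$, let $y_j$ be the coefficient of $\xi^{p-j}$ in this series. Only delays larger than $D$ reach the next window, and $\sigma_{D+j}=-\beta/j$ for $1\le j\le m$. The next contributions are therefore
$$u_i^+=\beta\sum_{j=1}^{m-i}\frac{y_j}{i+j}. \tag{15}$$
If $y\ge0$, then $u^+$ lies in the cone $\mathcal K$ of nonnegative, nonincreasing vectors.

*Case (a).* Let $u\in\mathcal K$. Then $v=U(\xi)/(1-\xi)$, where $U=\sum_{i=1}^m(u_{i-1}-u_i)\xi^i$ satisfies $|U|\le u_0$ on the unit circle. Expand
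$$\frac v{1-\sigma}=v+\sigma v+\frac{\sigma^2v}{1-\sigma}.$$
The first term contributes $u_0$ to $y_j$. Since $F(1)=0$, the second term is a polynomial whose exponents lie strictly between $D-m$ and $D+2m$. It contributes nothing, because $|D-p|\ge3m$.

For the third term, $|\sigma|\le16/\mathcal H_m\le1/2$ on the closed unit disc, and (14) gives
$$\frac1{2\pi}\int_{-\pi}^\pi\frac{|F(\mathrm e^{\mathrm i\varphi})|}{|1-\mathrm e^{\mathrm i\varphi}|}\,d\varphi\le2+2\log\frac{\pi m}2\le5\mathcal H_m.$$
By Cauchy's formula, each coefficient of this term has modulus at most
$$u_0\cdot\frac{32}{\mathcal H_m}\cdot5\beta\mathcal H_m=\frac{640u_0}{\mathcal H_m}\le\frac{u_0}2.$$
Hence $y_j\ge u_0/2$. By (15), $u^+\in\mathcal K$ and $u_0^+\ge2u_0$.

*Case (b).* Use the subcone $\mathcal K'$ of those $u\in\mathcal K$ with $v_i\ge u_0\mathcal H_i/(2\mathcal H_m)$ for $1\le i<m$. It contains $(1,0,\dots,0)$. Neither $\sigma^2$ nor the $\beta$ part of $\sigma$ has a term of degree below $p$, so
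$$y_j=u_0+\alpha\sum_{i=0}^{m-j}\frac{v_i}{i+j}.$$
This sequence is nonnegative and nonincreasing. Therefore, by (15),
$$u_0^+-u_i^+\ge\frac\beta2\sum_{j\le i}\frac{y_j}j\ge\frac{\mathcal H_i}{2\mathcal H_m}\,u_0^+,$$
so $u^+\in\mathcal K'$. Keeping only the terms with $j\le i\le m/2$, we also get
$$u_0^+\ge\alpha\beta\sum_{1\le i\le m/2}\frac{v_i\mathcal H_i}{2i}\ge\frac{\alpha\beta u_0}{4\mathcal H_m}\sum_{1\le i\le m/2}\frac{\mathcal H_i^2}i\ge\frac{\alpha\beta\mathcal H_m^2}{96}\,u_0\ge2u_0.$$
Here we used $\mathcal H_i^3-\mathcal H_{i-1}^3\le3\mathcal H_i^2/i$ and $\mathcal H_{\lfloor m/2\rfloor}\ge\mathcal H_m/2$.

In both cases, apply Brouwer's theorem to $u\mapsto u^+/u_0^+$ on the section $u_0=1$ of the invariant cone. It gives a vector with $u^+=\Gamma u$ and $\Gamma\ge2$. Using $\Gamma^ku$ in window $k$ yields the required solution. ∎

### E. Proof of Proposition 3

*Realizing the loop.* We use Schur's theorem in the following form [11, Section 1.3]. Let $S$ be analytic in the unit disc, with real coefficients and $\sup|S|<1$. Then there are $\gamma_1,\gamma_2,\dots\in(-1,1)$ such that, for every $M$, the function $S_1$ of (10) has the same first $M-1$ Taylor coefficients as $S$. For any parameters in $(-1,1)$, $|S_1|\le1$ in the disc, and each coefficient of $S_1$ is continuous in the parameters.

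Take $\sigma$ from Lemma 4, and apply this theorem to $S(u)=\lambda\sigma(u/\lambda^2)/(R_\infty u)$. This is allowed by (13). Let $M\to\infty$, approximate the parameters by rationals, and let $d\to\infty$. We obtain a sequence of networks whose coefficients (12) are bounded by one and converge termwise to those of $\sigma$. If $s=\infty$, then $\epsilon=d/(\mu(d^2-1))\to0$ along this sequence.

For $0<|\omega|<1$, the solutions of (11) with $a_{i-q}=\omega a_i$ correspond to the kernel of $I-\Sigma(\omega)\mathcal B$ on $\mathbb C^q$. Here $\mathcal B$ is the lower triangular map $a\mapsto b$ in (11), and
$$\Sigma(\omega)_{il}=\sum_{k\ge0}\sigma_{i-l+kq}\,\omega^k,$$
with $\sigma_j=0$ for $j\le0$. The determinant of this matrix is analytic in the unit disc and equals one at $\omega=0$. For the polynomial of Lemma 4, it vanishes at $1/\Gamma$.

The determinants of the approximating networks converge locally uniformly. By Hurwitz's theorem, all sufficiently late ones have a zero with $0<|\omega|<1$. Fix such a network. Its loop (11) has an exponentially growing complex solution on $\mathbb Z$.

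*An unstable state.* Let $\mathcal T$ be the linear map given by $K$ steps of the model in Appendix C. Superpose the responses of the network to the messages $Rb_i$ sent at the steps $2i<0$, with no other messages from layer $0$. The series converges, because the network with gradient $hx$ in layer $0$ is a contraction. Starting from the resulting state, the even steps reproduce the growing solution.

Hence $\mathcal T$ has an eigenvector $z$ whose eigenvalue $\Gamma'$ satisfies $|\Gamma'|>1$. The value that $z$ assigns to layer $0$ is nonzero. Otherwise $x^0=0$ in that layer, and $\mathcal T$ would act on $z$ as a product of linear contractions.

Start from $z_0=\operatorname{Re}(\mathrm e^{\mathrm i\varphi}z)$. The values held by layer $0$ form finitely many sequences $\operatorname{Re}(\mathrm e^{\mathrm i\varphi}\Gamma'^{\,k}\zeta)$, $k\ge0$, with $\zeta\in\mathbb C$. For $\zeta\ne0$, the set of $\varphi\in[0,2\pi)$ on which the $k$th term has modulus at most $|\Gamma'|^{k/2}$ has measure $O(|\Gamma'|^{-k/2})$. By the Borel–Cantelli lemma, we can choose $\varphi$ so that each sequence with $\zeta\ne0$ eventually exceeds $|\Gamma'|^{k/2}$ in modulus.

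Let $\mathcal X$ consist of $0$ and all numbers $d_0a/(2h)$, where $a$ is a value held by layer $0$ along this orbit. Then $\mathcal X$ has finitely many points in each bounded interval.

*The costs.* Since $\mu<h<L$, there is a smooth odd function $\vartheta$, supported in $[-1,1]$, with $\vartheta'(0)=L-h$ and $\mu-h\le\vartheta'\le L-h$. Choose radii $r_y>0$ for $y\in\mathcal X$ so that the intervals $[y-r_y,y+r_y]$ are disjoint. Define $\Psi$ by
$$\Psi'(x)=\sum_{y\in\mathcal X}r_y\,\vartheta\big((x-y)/r_y\big).$$
On $\mathcal X$ we have $\Psi'=0$ and $\Psi''=L-h$. Give the nodes of layer $0$ the cost
$$f_i(x;t)=\tfrac h2x^2+\chi(t)\Psi(x),$$
and give all other nodes the cost $\mu x^2/2$. Here $\chi:\mathbb R\to[0,1]$ is smooth and periodic, with $\chi'(t_k)=0$ for all $k$. It equals one at $t_k$ when $k$ is a multiple of $K/(P+C)$, and zero at the other sampling times. If $K=P+C$, take $\chi\equiv1$.

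All Hessians lie in $[\mu,L]$, and every local cost is minimized at $0$. Uniformly small radii ensure $|\nabla_{tx}f_i|\le C_0$.

In layer $0$, the gradient equals $hx$ on $\mathcal X$. So the correction steps and the values $x_k$ of the linear model satisfy the optimality conditions (3) for the true costs. The Taylor model has curvature $L$ when $\chi(t_k)=1$, and it equals $hx^2/2$ up to a constant otherwise. By induction on the steps, the algorithm coincides with the linear model. Its iterates grow exponentially along the samples that are multiples of $K/(P+C)$, while $x_k^*=0$. ∎
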